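# Exact distribution-free tests of elliptic symmetry from three high dimensional observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct tests of elliptic symmetry whose $p$-values are exactly uniform under every elliptic distribution, for every sample size $n\ge3$ and every dimension $d\ge2$. The center, the scatter matrix and the radial distribution are unknown and unrestricted. The data are standardized in a random basis of the space they span, and this gives an exact pivot even when $d$ is far larger than $n$. One of the resulting tests uses three observations. As $d$ grows, its power tends to one against every weakly mixing, non-Gaussian stationary sequence with continuous marginals, without any moment condition. This cannot be achieved with two observations, or by an affine invariant test with any fixed sample size. A second test detects independent component models with an unknown mixing matrix. We also show that exactness costs no asymptotic power against a large class of local alternatives. For fixed $n$, we match every translation invariant exact test of normality. When $n$ and $d$ both diverge, we attain the Neyman–Pearson bound for a completely specified null distribution.

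## 1 Introduction

A random vector $X$ in $\mathbb R^d$ is elliptically symmetric if it has the distribution of $\mu+B^\top Z$, where $\mu\in\mathbb R^d$, $B$ is an $r\times d$ matrix, and $Z$ is spherically symmetric in $\mathbb R^r$ (Fang et al., 1990). We call $\mu$ the center and $\Sigma=B^\top B$ the scatter matrix, and we allow $\Sigma$ to be singular. Much of robust multivariate analysis assumes this model, so it is important to be able to check it. Tests for fixed dimension include those of Beran (1979), Huffer and Park (2007) and Babić et al. (2021). They standardize the data by estimates of $\mu$ and $\Sigma$ and are calibrated for large samples. The conditional tests of Zhu and Neuhaus (2003) are exact when the center and the shape are known.

Tests for growing dimension are recent. Wang and Lopes (2024) proved the asymptotic validity of a kurtosis test for centered data with $d\asymp n$. Wu et al. (2026) compared marginal kurtoses and allowed $\log d=o(n^{1/14})$. Both papers assume that $\|Z\|$ is sharply concentrated, which excludes a multivariate $t$ distribution with fixed degrees of freedom. Zhang and Feng (2026) tested the independence of radius and direction, assuming that $\Sigma$ is well conditioned and has a sparse inverse. All these guarantees require $n\to\infty$.

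For spherical symmetry, Banerjee and Ghosh (2024) obtained tests that are exactly distribution-free. Against suitable alternatives, their tests are also consistent in the high dimension, low sample size (HDLSS) regime, where $n$ is fixed and $d\to\infty$. They ended by asking for a test of elliptic symmetry for $d>n$. The difficulty is that $\Sigma$ cannot then be estimated. Nor can it be removed by invariance, since any two samples in general position are affine images of each other.

This article answers their question, with both properties retained.

- In Section 2, we obtain from the data an orthogonal matrix that is exactly uniform under every elliptic distribution (Theorem 2.1). It allows any statistic of the standardized data to be calibrated exactly.

- In Section 3, we prove that three observations suffice to reject ellipticity for every weakly mixing, non-Gaussian stationary sequence with continuous marginals (Theorem 3.1), and that two do not. We also give a simple test against independent component models that works for fixed and for growing $n$ (Theorem 3.2).

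- In Section 4, we show that the construction loses no local power, whether $n$ is fixed (Theorem 4.1) or diverges (Theorem 4.2).

Several ingredients are classical. Triangular standardization removes the scatter matrix when $n>d$ (Eaton, 1983; Huffer and Park, 2007). Rotating the observations among themselves gives exact tests under normality (Läuter et al., 1998; Langsrud, 2005), though not under other elliptic distributions. The finite difference argument in Theorem 3.1 comes from the proof of the Darmois–Skitovich theorem (Kagan et al., 1973). The step that joins them here is to condition on the span of the sample and to choose the triangular basis at random inside it.

Section 5 discusses limitations, and the proofs are in the appendices. Throughout, a uniform orthogonal matrix is one with the Haar distribution, and the level $\alpha\in(0,1)$ is fixed. The letter $C$ denotes constants that do not depend on $n$ or $d$.

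## 2 Standardization in a random basis

### 2.1 An exact pivot

Let $\mathbb X$ be the $n\times d$ matrix with rows $X_1^\top,\ldots,X_n^\top$. Put $m=n-1$ and assume for now that $2\le m\le d$. Fix an $m\times n$ matrix $H$ with $HH^\top=I_m$ and $H\mathbf 1=0$, and set $Y=H\mathbb X$. The row space $V$ of $Y$ is the span of the differences $X_i-X_j$.

A *reference rule* is a Borel map that assigns to each $m$-dimensional subspace $V$ an $m\times d$ matrix $F(V)$ whose rows form a basis of $V$. The rule sees the subspace, but it does not see where the observations lie in it.

If $Y$ has rank $m$, write $Y=G\,F(V)$, where $G$ is an invertible $m\times m$ matrix. Let $q(G)$ be the orthogonal factor in $G=q(G)R$, where $R$ is upper triangular with positive diagonal. Draw a uniform orthogonal $m\times m$ matrix $O$ independently of the data, and define
$$
Q=q(GO)\,O^\top,\qquad \widetilde Y=Q\,F(V). \tag{2.1}
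$$
If $Y$ has rank less than $m$, put $Q=O$ and $\widetilde Y=0$.

The matrix $GO$ gives the coordinates of $Y$ in the random basis $O^\top F(V)$. Thus $\widetilde Y$ is the Cholesky standardization of $Y$ in that basis. If $G$ is already orthogonal, then $Q=G$, and the randomization has no effect. The following lemma shows what it does otherwise.

**Lemma 2.1.** Let $A$ and $M$ be fixed invertible $m\times m$ matrices, and let $K$ and $O$ be independent uniform orthogonal matrices. Then $q(AKMO)O^\top$ is a uniform orthogonal matrix.

Under ellipticity, $G$ has the form $AKM$. The unknown radial distribution enters through $A$, and the unknown scatter enters through $M$. The lemma removes both. Symmetric standardization would not do so: for $A=M=\operatorname{diag}(1,\epsilon)$, the orthogonal polar factor of $AKM$ concentrates on diagonal matrices as $\epsilon\to0$.

**Theorem 2.1.** Suppose that $\mathbb X=\mathbf 1\mu^\top+\mathbf ZB$, where $\mu$ and $B$ are fixed and the $n\times r$ matrix $\mathbf Z$ satisfies $\mathbf Z\Gamma\stackrel D=\mathbf Z$ for every orthogonal $r\times r$ matrix $\Gamma$. Then, for every reference rule, $Q$ is uniform and independent of $V$. In particular, $\Gamma\widetilde Y\stackrel D=\widetilde Y$ for every orthogonal $m\times m$ matrix $\Gamma$.

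The assumption holds for an independent sample from any elliptic distribution. It also holds for dependent samples such as a matrix normal with a common row mean and arbitrary row and column covariances.

We speak of the *Euclidean rule* when $F(V)$ has orthonormal rows. Such a basis differs from $(YY^\top)^{-1/2}Y$ by an orthogonal matrix, which can be absorbed into $O$. Hence we may compute
$$
\widetilde Y=q(W^{1/2}O)\,O^\top\,(YY^\top)^{-1/2}Y, \tag{2.2}
$$
where $W$ is any positive multiple of $YY^\top$. Weakly dependent high dimensional data lie close to a regular simplex (Hall et al., 2005), so $YY^\top$ is close to a scalar matrix. For such data, $\widetilde Y$ is nearly proportional to $Y$ and retains the evidence against ellipticity.

### 2.2 Tests based on the pivot

For a general sample size, take $N$ disjoint blocks of $m+1$ observations, and standardize them independently to obtain $\widetilde Y_1,\ldots,\widetilde Y_N$. Let $T=T(\widetilde Y_1,\ldots,\widetilde Y_N)$ be any real statistic. Put $T'=T(\Gamma_1\widetilde Y_1,\ldots,\Gamma_N\widetilde Y_N)$, where the $\Gamma_b$ are independent uniform orthogonal matrices. Define
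$$
p=\mathbb P_\Gamma(T'>T)+U\,\mathbb P_\Gamma(T'=T), \tag{2.3}
$$
where $U$ is an independent uniform variable on $(0,1)$ and $\mathbb P_\Gamma$ averages over the $\Gamma_b$ only.

**Corollary 2.1.** For an independent sample from any elliptic distribution, $p$ is uniform on $(0,1)$. If $L$ conditionally independent copies of $T'$ are drawn, the rank of $T$ among the $L+1$ values, with ties broken at random, is uniform on $\{1,\ldots,L+1\}$.

The pairs $(\widetilde Y_b,\Gamma_b\widetilde Y_b)$ are independent and exchangeable under the null hypothesis. They can therefore replace the observations and their spherically symmetric variants in the construction of Banerjee and Ghosh (2024). A covering path chosen from the unordered pairs again has independent fair signs.

## 3 High dimensional behavior of the tests

### 3.1 Consistency with three observations

Take $n=3$, and let the first row of $H$ be $(1,-1,0)/\sqrt2$. The observations form a triangle, and $V$ is the plane through the origin parallel to it. Our test guesses the directions of the three sides from $V$ alone, and rejects ellipticity if the guess is good.

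For $v\in\mathbb R^d$ and a rational vector $a=(a_1,\ldots,a_k)$ with $k\le d$, put
$$
f_a(v)=\Big|\frac1{d-k+1}\sum_{j=0}^{d-k}\exp\Big(\mathrm i\sum_{l=1}^ka_lv_{j+l}\Big)\Big|^2,
\qquad
\omega(v)=\Big(\frac12-\frac1d\sum_{j=1}^d\min\{1,|v_j|\}\Big)_+ .
$$
Fix summable weights $w_a>0$, indexed by all finite rational vectors. For a triple $\ell=(\ell_1,\ell_2,\ell_3)$ of lines through the origin of $V$, define
$$
J_d(\ell)=\sum_{a:\,k\le d}w_a\sup_{t\in V,\ h_i\in\ell_i}\ \omega(t)\prod_{i=1}^3\omega(h_i)\,
\Big|\prod_{|I|\text{ even}}f_a(t+h_I)-\prod_{|I|\text{ odd}}f_a(t+h_I)\Big| .
$$
Here $I$ ranges over the subsets of $\{1,2,3\}$, and $h_I=\sum_{i\in I}h_i$. Under the alternatives below, $f_a$ is nearly a product of three factors, each constant along one side of the triangle. The two products therefore nearly agree when the $\ell_i$ are parallel to the sides.

Fix a Borel choice of basis in each plane, and list the triples of distinct lines with rational slopes in that basis. Let $\hat\ell$ be the first triple at which $J_d$ is within $1/d$ of its infimum over the list. There is a triangle in $V$, centered at the origin, whose $i$th side is parallel to $\hat\ell_i$. It is unique up to a nonzero scalar, which we fix measurably. Let $\widehat{\mathbb X}$ be the $3\times d$ matrix of its vertices, and use the reference rule $F(V)=H\widehat{\mathbb X}$.

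With $\theta$ denoting the polar angle of the first column of $Q$, set
$$
p_3=\frac6\pi\operatorname{dist}\Big(\theta,\frac\pi3\mathbb Z\Big).
$$
The test rejects when $p_3\le\alpha$. We study it under the following assumption.

**(A1)** $X_i=\mu_d+(\xi_{i1},\ldots,\xi_{id})^\top$ for $i=1,2,3$, with $\mu_d\in\mathbb R^d$ arbitrary. The three sequences $(\xi_{ij})_{j\ge1}$ are independent. Each is strictly stationary and weakly mixing, has a continuous marginal distribution, and is not a Gaussian process.

**Theorem 3.1.**

(a) For every $d\ge2$ and every elliptic distribution on $\mathbb R^d$, $p_3$ is uniform on $(0,1)$.

(b) Under (A1), $p_3\to0$ almost surely as $d\to\infty$. Hence the power tends to one.

The test uses no knowledge of the alternative. Weak mixing holds for i.i.d. sequences, for strongly mixing or $\rho$-mixing sequences with any rate, and for linear processes with i.i.d. innovations. The marginals may have no mean. They may also be normal, provided that some joint distribution is not. The uniform and Laplace examples of Banerjee and Ghosh (2024, Section 4) are covered.

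The three sequences need not have the same law. By conditioning, the theorem therefore extends to samples from mixtures of such laws. For instance, each observation may carry its own independent random scale and its own random shift along $(1,\ldots,1)$.

The main conditions are necessary. A Gaussian sequence is elliptic. Weak mixing cannot be replaced by ergodicity: if $\vartheta$ is uniform on $(0,2\pi)$, the sequence $\cos(\vartheta+j)$ is stationary, ergodic and non-Gaussian, but it is a linear image of the uniform distribution on a circle. The next result shows that three is the smallest possible sample size and that affine invariance has to be given up.

**Proposition 3.1.** Consider independent observations from a distribution with a density on $\mathbb R^d$.

(a) If $n\le d+1$, an affine invariant level $\alpha$ test of ellipticity has power at most $\alpha$.

(b) If $n=2$, every level $\alpha$ test of ellipticity has power at most $2\alpha$. A test invariant under translations and nonzero scalar multiplications has power at most $\alpha$, even if its level is controlled only for nonsingular normal distributions.

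### 3.2 Consistency against independent component models

We now drop stationarity and allow the sample size to vary with $d$.

**(A2)** The observations are independent copies of $X=\mu_d+A_dZ$, where $A_d$ is a $d\times r_d$ matrix. The coordinates of $Z$ are independent, with mean zero, variance one and eighth moments at most $C$. Also, $\|A_d\|_{\mathrm{op}}\le C$ and $\operatorname{tr}(A_dA_d^\top)\ge d/C$.

Use $N=\lfloor n/4\rfloor$ blocks of size four, the Euclidean rule, and
$$
H=\frac12\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},
\qquad
\psi(y)=y_1^4+y_2^4+y_3^4-\frac35\|y\|^4 .
$$
Let $T$ be the sum of $\psi$ over all columns of $\widetilde Y_1,\ldots,\widetilde Y_N$. Reject when $2\min\{p,1-p\}\le\alpha$, with $p$ as in (2.3). By Corollary 2.1, this happens with probability exactly $\alpha$ under every elliptic distribution.

**Theorem 3.2.** Assume (A2), and let $s_d$ be the sum of the fourth cumulants of the $d$ coordinates of $X$. Let $d\to\infty$, with $n=n_d\ge4$ arbitrary. If $|s_d|\to\infty$ and $ns_d^2/d\to\infty$, the power of this test tends to one.

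For example, let $A_d=\Sigma_d^{1/2}$, where the eigenvalues of the unknown matrix $\Sigma_d$ are bounded away from zero and infinity. Let the coordinates of $Z$ have a fixed nonzero fourth cumulant. The diagonal entries of $A_d$ are bounded away from zero, so $|s_d|$ has order $d$, and four observations suffice.

When $n=O(d)$, the second condition of the theorem implies the first. The second cannot be weakened. Indeed, Lemma 4.1 below gives alternatives satisfying (A2) that are contiguous to the normal distribution and have $ns_d^2/d$ equal to any prescribed positive constant.

## 4 Asymptotic efficiency

We next ask how much power is lost by requiring exactness over the whole elliptic family. Consider alternatives $\mathrm P_d$ close to a nonsingular normal distribution. Since the null hypothesis is affine invariant, we may take that distribution to be $\mathcal N(0,I_d)$.

**(A3)** $\mathrm P_d$ has a density. Under $\mathcal N(0,I_d)$, the log likelihood ratio of the sample is $\Delta_d-\delta^2/2+o_P(1)$, where $\delta>0$ and
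$$
\Delta_d=\frac1{\sqrt n}\sum_{i=1}^nh_d(X_i)\stackrel D\longrightarrow\mathcal N(0,\delta^2).
$$
The score $h_d(x)$ is a sum of spherical harmonics in $x/\|x\|$ of degrees between $3$ and $K_d$, and $\mathbb Eh_d^2(X_1)\to\delta^2$.

Degrees one and two are left out because they correspond to changes of center and scatter. The scores may describe dependence between coordinates, as a multiple of $\sum_jx_jx_{j+1}x_{j+2}/\|x\|^3$ does. They also cover changes in the shape of the marginals.

**Lemma 4.1.** Let $\phi$ be the standard normal density. Let $g$ be bounded and orthogonal to $1,x,x^2$ in $L^2(\phi)$, with $\int g^2\phi=\delta^2>0$. Suppose that $\mathrm P_d$ has independent coordinates with density $\phi(x)\{1+g(x)/\sqrt{nd}\}$. Then (A3) holds as $d\to\infty$, for every sequence of sample sizes and every sequence $K_d\to\infty$.

Call a test *exact* for a family if it rejects with probability $\alpha$ under each member of the family.

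**Theorem 4.1.** Fix $n\ge3$. Let $\varphi_d$ be any sequence of translation invariant tests that are exact for the nonsingular normal distributions. Then there are tests $\varphi_d^*$, based on $\widetilde Y$ in (2.2), that are exact for all elliptic distributions and satisfy
$$
\mathbb E_{\mathrm P_d}\varphi_d^*-\mathbb E_{\mathrm P_d}\varphi_d\to0
$$
for every sequence $\mathrm P_d$ satisfying (A3) with $K_d=o(d)$.

The test $\varphi^*_d$ is obtained by applying $\varphi_d$ to $W_*^{1/2}\widetilde Y$ in place of $Y$, where $W_*$ is an independent Wishart matrix. An exact test of ellipticity is also an exact test of normality. Thus the local power of every translation invariant exact test of ellipticity can be matched by a test based on our pivot.

For growing $n$, we can compare with all tests. Use blocks of size $m+1$ and the Euclidean rule. In each block, let $\widetilde X_i=\widetilde Y^\top He_i$, $i=1,\ldots,m+1$, be the standardized observations, where the $e_i$ are the coordinate vectors. Let $T=n^{-1/2}\sum h_d(\widetilde X_i)$, summed over all $\lfloor n/(m+1)\rfloor$ blocks, with $h_d(0)=0$. Reject when $p\le\alpha$.

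**Theorem 4.2.** Let $n,d\to\infty$, and assume (A3) with $K_d=o(\min\{n,\sqrt d\})$. Choose $m$ so that $K_d=o(m)$ and $m=o(\min\{n,\sqrt d\})$. Then this test is exact for all elliptic distributions, and its power tends to
$$
\Phi\big(\delta-\Phi^{-1}(1-\alpha)\big),
$$
where $\Phi$ is the standard normal distribution function. This is also the limiting power of the most powerful level $\alpha$ test of the simple hypothesis $\mathcal N(0,I_d)$ against $\mathrm P_d$.

For the alternatives of Lemma 4.1, the theorem places no restriction on the relative growth of $n$ and $d$.

## 5 Concluding remarks

Elliptic symmetry can be tested exactly and consistently when the scatter matrix cannot be estimated. For the stationary alternatives of Theorem 3.1, three observations are necessary and sufficient.

Like the tests of Banerjee and Ghosh (2024), ours use auxiliary randomization. The reference rule of Section 3.1 is designed for generality rather than speed, whereas the statistic of Section 3.2 takes $O(nd)$ operations. The test of Theorem 4.2 is tuned to its alternative, as the Neyman–Pearson test is. We have not studied finite sample power numerically.

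It remains open whether every sequence of alternatives that a conservative test detects with bounded sample size can also be detected by an exactly distribution-free test with bounded sample size.

## Appendix A: Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** Write $MO=O'R$, with $O'=q(MO)$. Right multiplication by $R$ does not change the orthogonal factor, so
$$
q(AKMO)=q(AKO').
$$
Given $O$, the matrix $KO'$ is uniform. Hence $q(AKMO)$ is independent of $O$. The product of $O^\top$ with an independent orthogonal matrix is uniform. ∎

**Proof of Theorem 2.1.** The case $B=0$ is trivial. Otherwise write $B=LB'$, where $L$ has orthonormal columns and $B'$ has full row rank. The matrix $\mathbf ZL$ is again invariant under right multiplication by orthogonal matrices. So we may assume that $B$ has full row rank.

Now $Y=H\mathbf ZB$ has the same rank as $H\mathbf Z$. If this rank is less than $m$, then $Q=O$. Condition on the event that it equals $m$, which preserves the invariance of $\mathbf Z$.

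Write $H\mathbf Z=AD$ with $A=(H\mathbf Z\mathbf Z^\top H^\top)^{1/2}$. By invariance, $D$ is independent of $A$ and uniform among the $m\times r$ matrices with orthonormal rows. Since $B$ has full row rank, $V$ and the row space of $D$ determine each other.

Choose measurably an orthonormal basis $D_0(V)$ of that row space, and write $D=KD_0(V)$. Left multiplication by an orthogonal matrix preserves both the law of $D$ and its row space. Thus $K$ is uniform given $(A,V)$.

Finally, $D_0(V)B=M(V)F(V)$ for an invertible matrix $M(V)$. Therefore $G=AKM(V)$, and Lemma 2.1 applies conditionally on $(A,V)$. ∎

**Proof of Corollary 2.1.** The blocks are independent. By Theorem 2.1, the law of $(\widetilde Y_1,\ldots,\widetilde Y_N)$ is invariant under the product of $N$ orthogonal groups. Given the orbit of this tuple, $T$ and the copies of $T'$ are therefore i.i.d. The variable $p$ is the randomized upper tail probability of $T$ under their common law. Both claims follow. ∎

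### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** The function $J_d$ depends on the data only through $V$, and its suprema can be taken over countable sets. So $F$ is a reference rule. By Theorem 2.1, $\theta$ is uniform on the circle, which proves (a). We prove (b) in three steps.

*Step 1: the limit of $J_d$.* Let $\Pi=\{c\in\mathbb R^3:c_1+c_2+c_3=0\}$, and put $v(c)=\sum_ic_iX_i$ for $c\in\Pi$. The center $\mu_d$ cancels.

A product of weakly mixing systems is ergodic (Walters, 1982, Section 1.7). Hence, almost surely and for every rational $a$, the empirical distribution over $j$ of the triples
$$
\Big(\sum_la_l\xi_{i,j+l}\Big)_{i=1,2,3}
$$
converges weakly to the product of their marginal laws. Weak convergence is uniform over uniformly bounded, uniformly Lipschitz functions. Consequently, uniformly on compact subsets of $\Pi$,
$$
f_a(v(c))\to\prod_{i=1}^3g_{a,i}(c_i),\qquad
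\rho_d(c):=\frac1d\sum_j\min\{1,|v_j(c)|\}\to\rho(c).
$$
Here $g_{a,i}$ is the squared modulus of the characteristic function of $\eta_{a,i}=\sum_la_l\xi_{il}$, and $\rho(c)=\mathbb E\min\{1,|\sum_ic_i\xi_{i1}|\}$.

For $c\ne0$, the variable $\sum_ic_i\xi_{i1}$ has no atoms, so $\rho(\lambda c)\uparrow1$ as $\lambda\uparrow\infty$. By Dini's theorem, there is $R$ such that $\rho>3/4$ on the circle $\|c\|=R$. Since $\rho_d$ is nondecreasing along rays, for all large $d$ we have $\omega(v(c))=0$ whenever $\|c\|\ge R$.

In particular, $c\mapsto v(c)$ is injective, and we may identify $V$ with $\Pi$. All the suprema in $J_d$ are then confined to a fixed compact set. As the weights are summable, $J_d$ converges uniformly over triples of lines to the function $J$ obtained by substituting the limits above. The function $J$ is continuous.

*Step 2: the zeros of $J$.* The sides of the observed triangle are parallel to the lines $L_i=\{c\in\Pi:c_i=0\}$. If $h_i\in L_i$, adding $i$ to the set $I$ or removing it leaves the $i$th coordinate of $t+h_I$ unchanged. This pairs the factors $g_{a,i}$ in the even product with those in the odd product. Thus $J$ vanishes at $(L_1,L_2,L_3)$ and its permutations.

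Conversely, suppose that $J(\ell)=0$ and that one of the $L_i$, say $L_1$, is not among $\ell_1,\ell_2,\ell_3$. Weak limits of normal distributions are normal, if point masses are counted as normal. Since the first sequence is not Gaussian, we can therefore choose a rational $a$ for which $\eta_{a,1}$ is not normal.

Near the origin, $1/2-\rho$ is positive and the functions $u_i=\log g_{a,i}$ are continuous. Write $\nabla_hf(t)=f(t+h)-f(t)$. Taking logarithms in $J(\ell)=0$ gives
$$
\nabla_{h_1}\nabla_{h_2}\nabla_{h_3}\{u_1(t_1)+u_2(t_2)+u_3(t_3)\}=0
$$
for all small $t\in\Pi$ and $h_i\in\ell_i$. Two further differences, with small $h_4\in L_2$ and $h_5\in L_3$, eliminate $u_2$ and $u_3$.

None of these five lines is $L_1$, so the first coordinates of $h_1,\ldots,h_5$ can be any small real numbers. Hence all fifth differences of $u_1$ vanish near zero. Being continuous, $u_1$ is a polynomial there.

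Now $g_{a,1}$ is the characteristic function of the difference of two independent copies of $\eta_{a,1}$. By Marcinkiewicz's theorem, a characteristic function that equals the exponential of a polynomial near zero is normal. By Cramér's theorem, independent summands of a normal variable are normal (see Kagan et al., 1973, Chapter 1). Thus $\eta_{a,1}$ is normal, a contradiction.

*Step 3: the limit of $p_3$.* The space of triples of lines is compact, and the list from which $\hat\ell$ is chosen is dense in it. Steps 1 and 2 show that $\hat\ell$ approaches the set of permutations of $(L_1,L_2,L_3)$.

At such a permutation, the guessed triangle is a nonzero multiple of the centered observed triangle with its vertices relabeled. Then $G$ is a positive multiple of an element of
$$
\mathcal D=\{\pm HPH^\top:\ P\text{ is a }3\times3\text{ permutation matrix}\}.
$$
Up to a scalar, the guessed triangle depends continuously on three distinct lines. Therefore $G/|\det G|^{1/2}$ approaches $\mathcal D$.

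The map $(G,O)\mapsto q(GO)O^\top$ is continuous, is unchanged by positive scaling of $G$, and equals $G$ when $G$ is orthogonal. So $Q$ approaches $\mathcal D$, uniformly in $O$. The first columns of the elements of $\mathcal D$ are the six vectors $H(e_i-e_j)/\sqrt2$, $i\ne j$. Their polar angles are the multiples of $\pi/3$. Hence $p_3\to0$. ∎

**Proof of Proposition 3.1.** (a) The observations are almost surely affinely independent. The affine group acts transitively on affinely independent $n$-tuples. So an invariant test has the same rejection probability under all distributions with densities.

(b) The uniform distribution on $\{x_1,x_2\}$ is elliptic. A level $\alpha$ test $\varphi$ therefore satisfies $\varphi(x_1,x_2)+\varphi(x_2,x_1)\le4\alpha$. By exchangeability, its power is at most $2\alpha$.

A test with the stated invariance is a bounded function of the line spanned by $X_1-X_2$. For unit vectors $v$, the laws of this line under $\mathcal N(0,vv^\top+\epsilon I_d)$ form an approximate identity on projective space as $\epsilon\to0$. The function has mean at most $\alpha$ under each of these laws, so it is at most $\alpha$ almost everywhere. ∎

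**Proof of Theorem 3.2.** Write $A=A_d=(a_{jk})$, $AA^\top=(\sigma_{jl})$ and $\tau=\operatorname{tr}(AA^\top)$. Then $\tau\asymp d$ and $|s_d|\le Cd$. Consider one block, and let $y_1,\ldots,y_d$ be the columns of $Y$. Put
$$
W=YY^\top/\tau,\qquad \varepsilon=\|W-I_3\|_F,\qquad S=\sum_j\big(y_j^{\otimes4}-\mathbb Ey_j^{\otimes4}\big).
$$
We first show that
$$
\mathbb E\varepsilon^4\le Cd^{-2},\qquad \mathbb E\|S\|^2\le Cd. \tag{A.1}
$$

Each entry of $YY^\top-\tau I_3$ is a centered quadratic form in independent variables, and its matrix has squared Frobenius norm at most $\|A^\top A\|_F^2\le Cd$. Under bounded eighth moments, the fourth moment of such a form is at most a constant times the fourth power of that norm (Whittle, 1960). This gives the first bound.

For the second bound, polarization reduces the problem to bounding $\operatorname{Var}\sum_j(A\zeta)_j^4$, where $\zeta$ has independent centered coordinates with bounded eighth moments. Expand $\operatorname{Cov}\{(A\zeta)_j^4,(A\zeta)_l^4\}$ in cumulants. It is a sum of a fixed number of products of factors
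$$
\sum_k\kappa_{u+v}(\zeta_k)\,a_{jk}^ua_{lk}^v,\qquad 2\le u+v\le8,
$$
and each product has at least one factor with $u,v\ge1$.

The operator norm is submultiplicative for entrywise products. Thus each factor with $u,v\ge1$ is a matrix in $(j,l)$ of bounded operator norm, and so is the entrywise product of all such factors. The other factors are bounded functions of $j$ alone or of $l$ alone. Summing over $j$ and $l$ gives $O(d)$, which proves (A.1).

The polynomial $\psi$ is harmonic, so the corresponding symmetric $4$-tensor has zero trace. The vector $y_j$ is centered and has covariance $\sigma_{jj}I_3$. Its fourth cumulant tensor is the fourth cumulant of the $j$th coordinate of $X$ times $\sum_i(He_i)^{\otimes4}$. Hence, for every $3\times3$ matrix $L$,
$$
\sum_j\psi(Ly_j)=3\sum_j\sigma_{jj}^2\,\big\langle\psi,(LL^\top-I_3)^{\otimes2}\big\rangle+s_df(L)+\langle\psi\circ L,S\rangle, \tag{A.2}
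$$
where $f(L)=\sum_{i=1}^4\psi(LHe_i)$.

On the event $\varepsilon\le1/2$, formula (2.2) and Lemma B.1 give $\sqrt\tau\,\widetilde Y=MY$ with $\|M-I_3\|_F\le C\varepsilon$. Let $\tilde y_j$ be the columns of $\widetilde Y$. For orthogonal $\Gamma$, define $\mathcal R(\Gamma)$ by
$$
\tau^2\sum_j\psi(\Gamma\tilde y_j)=s_df(\Gamma)+\langle\psi\circ\Gamma,S\rangle+\mathcal R(\Gamma). \tag{A.3}
$$
When $\varepsilon\le1/2$, applying (A.2) with $L=\Gamma M$ gives
$$
|\mathcal R(\Gamma)|\le C\big(d\varepsilon^2+|s_d|\varepsilon+\varepsilon\|S\|\big).
$$
The complementary event has probability at most $Cd^{-2}$. On it, $|\mathcal R(\Gamma)|\le C(d^2+\|S\|)$, because $\sum_j\|\tilde y_j\|^2\le3$. By (A.1),
$$
\mathbb E\sup_\Gamma|\mathcal R(\Gamma)|\le C\big(1+|s_d|/\sqrt d\big)=o(|s_d|).
$$

Given the rotations, the middle terms of (A.3) are independent across blocks, with mean zero and variance at most $Cd$. Since $Ns_d^2/d\to\infty$, we obtain
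$$
\frac{\tau^2(T'-T)}{Ns_d}=\frac1N\sum_{b=1}^N\{f(\Gamma_b)-f(I_3)\}+o_P(1). \tag{A.4}
$$

On the sphere $\|y\|^2=3/4$, the function $\psi$ is minimized exactly at the eight points $(\pm1,\pm1,\pm1)/2$. These include all the $He_i$. The summands in (A.4) are therefore bounded, almost surely positive, and i.i.d. with a fixed law. Their average is bounded away from zero in probability, uniformly in $N$: use the law of large numbers for large $N$ and the first summand for bounded $N$.

It follows that $\mathbb P\{s_d(T'-T)>0\}\to1$. So $\min\{p,1-p\}\to0$ in probability. ∎

### A.3 Proofs for Section 4

Unless stated otherwise, expectations in this subsection are taken under $\mathcal N(0,I_d)$. The polynomials $P_k$ are defined in Appendix B.

**Proof of Lemma 4.1.** Expanding the logarithm and applying the central limit theorem gives the required likelihood expansion with the score $d^{-1/2}\sum_jg(x_j)$. It suffices to show that this score is within $o(1)$ in $L^2$ of its projection on the spherical harmonics of degrees $3,\ldots,K_d$. We then take $h_d$ to be that projection.

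The map from a centered $g$ to its score is an isometry, and the Hermite expansion of $g$ starts at degree three. So it is enough to treat the Hermite polynomial $\mathrm{He}_k$ for a fixed $k\ge3$.

Put $z_j=d^{k/2}P_k(x_j/\|x\|)$, which is a spherical harmonic of degree $k$, and let $D_j=\mathrm{He}_k(x_j)-z_j$. Compare (B.2) with $\mathrm{He}_k(t)=\mathbb E(t+\mathrm i\zeta)^k$, where $\zeta$ is standard normal. We have $\sqrt d\,x_1/\|x\|\to x_1$ in probability and $\sqrt d\,\beta\to\zeta$ in distribution, with all moments bounded. Hence $\mathbb ED_1^2\to0$.

Averaging $z_2$ over the orthogonal maps that fix $e_1$ gives $P_k(0)z_1$. Also, $\mathrm{He}_k(x_1)$ and $\mathrm{He}_k(x_2)$ are uncorrelated. Therefore
$$
|\mathbb ED_1D_2|\le C|P_k(0)|\le Cd^{-3/2}.
$$
Thus $\mathbb E(d^{-1/2}\sum_jD_j)^2=\mathbb ED_1^2+(d-1)\mathbb ED_1D_2\to0$. ∎

**Proof of Theorem 4.1.** By translation invariance, $\varphi_d$ is a function of $Y$. Under $\mathcal N(\mu,\Sigma)$, the rows of $Y$ are independent $\mathcal N(0,\Sigma)$ vectors. This is an exponential family with an open natural parameter set, so $Y^\top Y$ is complete.

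The average $\int\varphi_d(\Gamma Y)\,d\Gamma$ is a function of $Y^\top Y$ with mean $\alpha$ for every $\Sigma$. Hence it equals $\alpha$ almost everywhere. Redefine $\varphi_d$ to be $\alpha$ on the invariant null set where this fails. Its power is unchanged.

Let $W_*$ be an independent $m\times m$ Wishart matrix with $d$ degrees of freedom and identity scale. Put
$$
Y^*=W_*^{1/2}\widetilde Y,\qquad \varphi_d^*=\varphi_d(Y^*).
$$
For orthogonal $\Gamma$, we have $\Gamma Y^*=(\Gamma W_*\Gamma^\top)^{1/2}\Gamma\widetilde Y$. By Theorem 2.1, this has the law of $Y^*$ under every elliptic distribution. Hence $\varphi_d^*$ is exact.

Under $\mathcal N(0,I_d)$, the matrix $\widetilde Y$ is uniform among matrices with orthonormal rows, and it is independent of the sample mean $\bar X$. So $\mathbb X^*=\mathbf 1\bar X^\top+H^\top Y^*$ has the same law as $\mathbb X$. The joint law of $(\mathbb X,\mathbb X^*)$ is invariant under orthogonal transformations of $\mathbb R^d$.

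Lemma B.2 and the bound $\mathbb E\|W_*^{1/2}-\sqrt d\,I_m\|_F^2\le m(m+1)$ give $\mathbb E\|\mathbb X-\mathbb X^*\|_F^2\le C$. By (B.1), (B.3) and (B.4),
$$
\mathbb E\{h_d(X_i)-h_d(X_i^*)\}^2\le CK_d/d\to0 .
$$
Let $\Lambda_d$ be the likelihood ratio of the sample. By (A3), $\Lambda_d(\mathbb X)-\Lambda_d(\mathbb X^*)\to0$ in probability. Each of the two terms is nonnegative, has mean one, and converges in distribution to a variable of mean one. They are therefore uniformly integrable, and the difference tends to zero in $L^1$. Consequently,
$$
\mathbb E_{\mathrm P_d}\varphi_d^*
=\mathbb E\{\Lambda_d(\mathbb X)\varphi_d(Y^*)\}
=\mathbb E\{\Lambda_d(\mathbb X^*)\varphi_d(Y^*)\}+o(1)
=\mathbb E_{\mathrm P_d}\varphi_d+o(1).\qquad∎
$$

**Proof of Theorem 4.2.** Exactness follows from Corollary 2.1. We first compare $T$ with $\Delta_d$.

Consider one block, with mean $\bar X$, and let $c_{ij}$ be the cosine of the angle between $X_i$ and $\widetilde X_j$. We have
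$$
\sum_i\|X_i-\sqrt d\,\widetilde X_i\|^2=(m+1)\|\bar X\|^2+\|Y-\sqrt d\,\widetilde Y\|_F^2 .
$$
Since $m^2\le d$ eventually, Lemma B.2 bounds the mean of this expression by $Cd$. By (B.1),
$$
\sum_i\mathbb E(1-c_{ii})\le C. \tag{A.5}
$$

The vectors $\widetilde X_j$ have squared length $m/(m+1)$ and mutual cosines $-1/m$. Moreover, $\sum_j\widetilde X_j\widetilde X_j^\top$ is an orthogonal projection. Hence $\sum_jc_{ij}^2\le1+1/m$, and
$$
\sum_{j\ne i}c_{ij}^2\le\frac1m+2(1-c_{ii}). \tag{A.6}
$$

Let $\nu_k$ be the squared norm of the component of $h_d$ of degree $k$. By (B.4), the mean square of $\sum_i\{h_d(X_i)-h_d(\widetilde X_i)\}$ equals
$$
\sum_k\nu_k\Big[m(m+1)P_k(-1/m)+2\sum_i\mathbb E\{1-P_k(c_{ii})\}-2\sum_{i\ne j}\mathbb EP_k(c_{ij})\Big].
$$
By (A.5), (A.6) and (B.3), this is at most $CK_d$. The contributions of different blocks are independent and centered, and at most $m$ observations are unused. Therefore
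$$
\mathbb E(T-\Delta_d)^2\le C\Big(\frac{K_d}m+\frac mn\Big)\to0. \tag{A.7}
$$

Next we find the limit of the calibrating distribution. By (A.7), $T$ converges to $\mathcal N(0,\delta^2)$ and its variance tends to $\delta^2$. It is a sum of $N\to\infty$ centered i.i.d. block contributions. By Feller's converse to the central limit theorem, these satisfy Lindeberg's condition.

Let $T'$ and $T''$ be computed from the same data with two independent sets of rotations. Their block contributions have the same marginal law as those of $T$. Hence the pairs of contributions also satisfy Lindeberg's condition. By (B.4),
$$
\operatorname{Cov}(T',T'')=\frac{N(m+1)^2}n\sum_k\nu_k\,\mathbb EP_k(\gamma),
$$
where $\gamma$ is one coordinate of a uniform unit vector in $\mathbb R^m$. The terms with odd $k$ vanish. For $k\ge4$, (B.2) gives
$$
|\mathbb EP_k(\gamma)|\le\mathbb E(\gamma^2+\beta^2)^2\le C/m^2 .
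$$
So the covariance is $O(1/m)$, and $(T',T'')$ converges to a pair of independent $\mathcal N(0,\delta^2)$ variables.

As in Hoeffding (1952), it follows that $\mathbb P_\Gamma(T'\le t)$ has mean tending to $\Phi(t/\delta)$ and variance tending to zero. The limit is continuous, so the convergence in probability is uniform in $t$. Together with (A.7), this yields
$$
p=1-\Phi(\Delta_d/\delta)+o_P(1).
$$
By (A3) and Le Cam's first lemma, the same relation holds under $\mathrm P_d$. By his third lemma, $\Delta_d$ then converges to $\mathcal N(\delta^2,\delta^2)$, which gives the stated power. The Neyman–Pearson test rejects for large values of $\Delta_d+o_P(1)$, so it has the same limiting power. ∎

## Appendix B: Auxiliary results

### B.1 Stability of the standardization

**Lemma B.1.** If $W$ is symmetric with $\|W-I\|_{\mathrm{op}}\le1/2$ and $O$ is orthogonal, then
$$
\|q(W^{1/2}O)O^\top-I\|_F\le3\|W-I\|_F .
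$$

**Proof.** Put $E=O^\top(W^{1/2}-I)O$, so that $q(W^{1/2}O)=O\,q(I+E)$. Since $|\sqrt x-1|\le|x-1|$, the operator and Frobenius norms of $E$ are at most those of $W-I$.

Write $I+tE=Q_tR_t$ for $0\le t\le1$, with $Q_t=q(I+tE)$. Differentiation gives
$$
Q_t^\top ER_t^{-1}=Q_t^\top\dot Q_t+\dot R_tR_t^{-1}.
$$
The first term on the right is skew-symmetric, and the second is upper triangular. Comparing the entries below the diagonal and using $\|R_t^{-1}\|_{\mathrm{op}}\le2$, we get $\|\dot Q_t\|_F\le2\sqrt2\,\|E\|_F$. Now integrate over $t$. ∎

**Lemma B.2.** Let $Y$ be an $m\times d$ matrix of independent standard normal variables, with $m^2\le d$, and let $\widetilde Y$ be given by (2.2). Then $\mathbb E\|Y-\sqrt d\,\widetilde Y\|_F^2\le Cm^2$.

**Proof.** Take $W=YY^\top/d$. Then
$$
\|Y-\sqrt d\,\widetilde Y\|_F\le\sqrt d\,\big\{\|W-I\|_F+\|q(W^{1/2}O)O^\top-I\|_F\big\},
$$
and $\mathbb E\|W-I\|_F^2=m(m+1)/d$. Lemma B.1 bounds the second term when $\|W-I\|_{\mathrm{op}}\le1/2$. Otherwise that term is at most $2\sqrt m$.

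The singular values of $Y$ lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So the second case has probability exponentially small in $d$, and the bound follows. ∎

To pass from distances to angles, note that $1-\cos(v,w)\le2\|v-w\|^2/\|v\|^2$ for nonzero vectors $v,w$. If $v\sim\mathcal N(0,I_d)$, then $\mathbb P(\|v\|^2<d/2)\le8/d$. Hence
$$
\mathbb E\{1-\cos(v,w)\}\le\frac Cd\big(1+\mathbb E\|v-w\|^2\big). \tag{B.1}
$$

### B.2 Facts about spherical harmonics

We use the following standard facts (Müller, 1966). Let $P_k$ be the Legendre polynomial of degree $k$ in dimension $d\ge3$, normalized by $P_k(1)=1$. If $\beta$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$, then
$$
P_k(t)=\mathbb E\big(t+\mathrm i\beta\sqrt{1-t^2}\big)^k,\qquad |t|\le1. \tag{B.2}
$$
Also, $|P_k'(t)|\le P_k'(1)=k(k+d-2)/(d-1)$ on $[-1,1]$. For $2\le k\le d$, these facts imply
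$$
|P_k(t)|\le t^2+\frac1{d-1},\qquad 1-P_k(t)\le2k(1-t). \tag{B.3}
$$

Let $h_k$ be a spherical harmonic of degree $k$, and let $v,w$ be unit vectors. The average of $h_k(\Gamma w)$ over the orthogonal maps $\Gamma$ that fix $v$ equals $P_k(v^\top w)h_k(v)$. Harmonics of different degrees are orthogonal. Consequently, if $h=\sum_kh_k$ and the joint law of the unit vectors $(v,w)$ is orthogonally invariant, then
$$
\mathbb E\,h(v)h(w)=\sum_k\|h_k\|^2\,\mathbb EP_k(v^\top w), \tag{B.4}
$$
where $\|\cdot\|$ is the $L^2$ norm for the uniform distribution on the sphere.
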